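# Bayes-Optimal Detection of Two Planted Communities with Edge Weights Learned from Node Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node features can both predict a node's community and change how likely it is to connect to others. We determine the best possible accuracy when both effects are present and neither has a parametric form. The network has two communities. Nodes with features $x,y$ are joined with probability $a(x,y)/n$ within a community and $b(x,y)/n$ between communities, where $b$ and $a-b$ are bounded and bounded away from zero. The joint law of labels and features is arbitrary, provided the label is not a fair coin independent of the features. We prove that belief propagation with feature-based edge weights approaches the exact posterior marginals geometrically fast, at every signal strength. If the features never determine a label with certainty, the weights can also be learned from one unlabeled network. The resulting polynomial-time procedure asymptotically matches the misclassification rate of an oracle that knows the model and has unlimited computing power. It needs only bounds on $a,b$ and the fixed number of relevant features, and it tolerates polynomially many irrelevant ones.

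---

In a stochastic block model [1] with bounded average degree, every method misclassifies a positive fraction of the nodes. One then wants to know how small that fraction can be, and whether an efficient method attains it. Decelle et al. [2] predicted that belief propagation does so for two equal communities. After partial results with and without side information [3–6], this was proved by Yu and Polyanskiy [7]. Their theorem requires side information that is symmetric under exchanging the labels, and neighborhoods whose shape carries no information about the labels. Less is known without these symmetries. Mossel and Xu [8] treat large degrees, and Dominguez and Mourrat [9] prove uniqueness of the relevant fixed point for unequal communities when the signal is weak.

Node features typically break both symmetries. Methods that use them include covariate-assisted spectral clustering [10] and belief propagation with a fitted prior [11]. The theory includes detection thresholds for Gaussian features [12], exact recovery thresholds at growing degree [13], and optimality among local rules [14], all with edges and features independent given the labels. Zhang, Levina and Zhu [15] proposed to avoid modeling the features, and instead to weight each edge by a function of the features at its ends, learned from the data. Their consistency theorem needs growing degrees and asymptotically constant weights, so it leaves open how much learned weights can achieve.

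We show that for two communities with a common within-community connection function, learned weights and a learned node term attain the Bayes risk. Under the conditions of Section 3, we first prove that weighted belief propagation is asymptotically optimal among all estimators, even though the same features drive both labels and edges. We then show that not knowing the model, or which features enter it, costs nothing in the limit. The main step is a Fourier form of the belief propagation recursion, in which the asymmetry between the labels becomes a phase that can be discarded.

## 1 The model and the edge weights

Node $i$ has a label $\sigma_i\in\{\pm1\}$ and features $f_i\in\mathbb R^p$, and the pairs $(\sigma_i,f_i)$ are i.i.d. An unknown set of $r$ coordinates is relevant. These coordinates form a vector $x_i$ with law $Q$, and
$$\mathbb E[\sigma_i\mid f_i]=\eta(x_i).$$
Given all labels and features, the edges are independent, with
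$$
\mathbb P(A_{ij}=1)=\begin{cases}a(x_i,x_j)/n,&\sigma_i=\sigma_j,\\ b(x_i,x_j)/n,&\sigma_i\ne\sigma_j,\end{cases}\tag{1.1}
$$
for symmetric measurable functions $a,b$. We observe $A$ and $F=(f_1,\dots,f_n)$. The objects $r,Q,\eta,a,b$ are fixed. The dimension $p$ and the conditional law of the other coordinates may change with $n$. In particular, those coordinates may form strong clusters of their own.

The model allows unequal community sizes, different informative features in the two communities, degrees that depend on the features, and homophily of unknown form. No smoothness is assumed. Put
$$
w=\frac{a+b}2,\qquad \kappa=\frac{a-b}2,\qquad \theta=\frac{\kappa}{w},\qquad h(x)=\int\kappa(x,y)\eta(y)\,Q(dy).
$$
The edge probability is then $(w+\kappa\sigma_i\sigma_j)/n$. We give edge $ij$ the weight $\theta_{ij}=\theta(x_i,x_j)$, as is done for labeled edges in [16]. The node term $h$ accounts for absent edges. The target is the posterior mean under the true model,
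$$m_i^*=\mathbb E[\sigma_i\mid A,F].$$

## 2 Estimation

### 2.1 Estimating labels with fixed weights

Belief propagation starts from $m^0_{j\to i}=\eta(x_j)$ and iterates
$$
m^{k+1}_{i\to l}=\frac{L^+-L^-}{L^++L^-},\qquad
L^\pm=(1\pm\eta(x_i))\,e^{\mp h(x_i)}\prod_{j\ne l}\big(1\pm\theta_{ij}m^k_{j\to i}\big)^{A_{ij}}.\tag{2.1}
$$
The output $m_i^{k+1}$ is given by the same formula with no neighbor left out.

### 2.2 Estimating weights without labels

We use subgraph counts, in the spirit of [17]. Let $\mathsf T$ be one of the four trees with $v\in\{2,3,4\}$ vertices. Its density is
$$
D_{\mathsf T}(x_1,\dots,x_v)=\mathbb E\Big[\prod_{ij\in\mathsf T}\big(w(x_i,x_j)+\kappa(x_i,x_j)\sigma_i\sigma_j\big)\Bigm| x_1,\dots,x_v\Big].
$$
For a function $\varphi:\mathbb R^p\to[-1,1]$, define
$$
u_0(x)=\mathbb E[w(x,x_1)\varphi(f_1)],\qquad u_1(x)=\mathbb E[\kappa(x,x_1)\eta(x_1)\varphi(f_1)],
$$
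and $X_i=u_0(x_i)+\sigma_iu_1(x_i)$. Integrating the leaves of a star density against $\varphi$ gives a conditional moment of $X_1$ given $x_1=x$. In this way we obtain its mean, variance and third central moment:
$$
c_1=u_0+u_1\eta,\qquad c_2=u_1^2(1-\eta^2),\qquad c_3=-2u_1^3\eta(1-\eta^2).
$$
In the same way, the densities of the three paths give
$$
\begin{aligned}
c_{11}(x,y)&=\mathbb E\big[(w+\kappa\sigma_1\sigma_2)(X_1-c_1(x))(X_2-c_1(y))\bigm| x_1=x,\ x_2=y\big]\\
&=\kappa(x,y)\,u_1(x)u_1(y)\,(1-\eta(x)^2)(1-\eta(y)^2).
\end{aligned}
$$
Suppose $u_1>0$ and $|\eta|<1$, and put $z=-c_3/(2c_2)$. Solving these equations gives
$$
\begin{gathered}
u_1=\sqrt{c_2+z^2},\qquad \eta=z/u_1,\qquad u_0=c_1-z,\\
\kappa(x,y)=\frac{c_{11}(x,y)\,u_1(x)u_1(y)}{c_2(x)c_2(y)},\qquad w(x,y)=D_{\rm edge}(x,y)-\kappa(x,y)\eta(x)\eta(y).
\end{gathered}\tag{2.2}
$$
If $u_1<0$ everywhere, (2.2) returns the same model with the labels exchanged.

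The procedure takes $r$ and the constant $M$ of Section 3 as inputs. It holds out each edge independently with probability $\varepsilon_n=1/\log n$. Let $A'$ record the held-out edges, and call the others training edges. Write $\hat Q$ for the empirical law of the $f_i$.

1. **Select features.** For each set of $r$ coordinates, partition $\mathbb R^p$ by cutting these coordinates at the multiples of $2^{-j}$ in $[-j,j]$. Here $j$ is the largest integer giving at most $\log n$ cells. On a product of cells $C_1\times\dots\times C_v$, count the labeled copies of $\mathsf T$ in the training graph whose $i$th vertex has features in $C_i$. Divide by $n\prod_i\hat Q(C_i)$, with $0/0=0$, and cap at $M^3$ to obtain $\hat D_{\mathsf T}$. Keep the partition maximizing $\sum_{\mathsf T}\int\hat D_{\mathsf T}^2\,d\hat Q^{\otimes v}$.

2. **Estimate the weights.** Compute the moments above from $\hat D_{\mathsf T}$ and $\hat Q$. Choose the $\pm1$-valued function $\varphi$, constant on cells, that maximizes $\int\hat c_2\,d\hat Q$. Apply (2.2), setting undefined values to zero. Clip $\hat\eta$ to $[-1,1]$, clip $\hat u_0,\hat u_1$ to $[-M,M]$, and clip $\hat a=\hat w+\hat\kappa$ and $\hat b=\hat w-\hat\kappa$ to $[1/M,M]$. Compute $\hat\theta$ and $\hat h$ from the clipped values and $\hat Q$.

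3. **Choose the depth.** Run (2.1) on the training graph with these estimates to obtain $\hat m^k$ for $k\le\log n$. Output the vector $\hat m=\hat m^k$ that maximizes
$$
\frac1n\sum_i\Big\{2\hat m_i^k\Big(\varepsilon_n^{-1}\sum_jA'_{ij}\varphi(f_j)-\hat u_0(f_i)\Big)-\hat u_1(f_i)(\hat m_i^k)^2\Big\}.\tag{2.3}
$$
The estimated labels are $\hat e_i=\operatorname{sign}\hat m_i$, with ties broken arbitrarily.

Step 3 is a form of edge cross-validation [18]. There are at most $p^r$ partitions and at most $n$ choices of $\varphi$ for each, so the running time is polynomial in $n$ and $p$.

## 3 Optimality

We use the following conditions, for a constant $M>1$.

1. Everywhere, $b\ge1/M$, $a-b\ge1/M$ and $a\le M$.
2. $\int\eta^2\,dQ>0$.
3. $|\eta|<1$ holds $Q$-almost everywhere, and $p\le n^M$.

Condition 1 makes the network sparse and assortative. Since $M$ is arbitrary, it imposes no threshold on the signal strength. Condition 2 fails only if the two labels are equally likely and independent of the features. Condition 3 is used only for learning. Some such condition is needed, since if the features determine the labels, the effect of the labels on the edges cannot in general be separated from that of the features.

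We measure the error of a label vector $e$ by
$$d(e,\sigma)=\min_{\epsilon=\pm1}\frac1n\sum_i\mathbf 1(\epsilon e_i\ne\sigma_i).$$
Under Conditions 1 and 2,
$$
s_*=\inf_x\int w(x,y)\theta(x,y)^2\eta(y)^2\,Q(dy)>0,\qquad \rho_*=\frac{s_*/2}{\sinh(s_*/2)}<1.
$$

**Theorem 1 (Optimality of weighted belief propagation).** *Assume Conditions 1 and 2. For every $\rho>\rho_*$ there is a constant $C$, depending on $\rho$ and the model, such that for all $k\geq1$,*
$$
\limsup_{n\to\infty}\mathbb E(m_1^k-m_1^*)^2\le C\rho^k.
$$
*Moreover, with the infimum taken over all estimators, including those that use the true model,*
$$
\lim_{n\to\infty}\inf_e\mathbb E\,d(e,\sigma)=d^*:=\frac12\Big(1-\lim_{k\to\infty}\lim_{n\to\infty}\mathbb E|m_1^k|\Big).
$$

**Theorem 2 (Optimality with learned weights).** *Under Conditions 1–3, the procedure of Section 2.2 satisfies*
$$
\mathbb E\min_{\epsilon=\pm1}\frac1n\sum_i(\epsilon\hat m_i-m_i^*)^2\to0
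\qquad\text{and}\qquad \mathbb E\,d(\hat e,\sigma)\to d^*.
$$

Both proofs are in the Appendix. As in [3–7], Theorem 1 reduces to showing that revealing distant labels on a random tree adds almost no information. We represent the law of a message by its Hellinger transform. Passing along an edge is then a self-adjoint operator, and combining messages is an exponential, whose modulus is bounded by that of a symmetric experiment. Zero frequency corresponds to the Bhattacharyya coefficient, which gives contraction for strong signals [6]. Using the other frequencies as well lets us cover every signal strength.

## 4 Discussion

For two communities in model (1.1), under Conditions 1–3, neither limited computation nor ignorance of the role of the features reduces the limiting accuracy. Theorem 2 also recovers the posterior probabilities themselves, so the output indicates which labels are uncertain.

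The form of the model matters for Theorem 1. If the two communities have different within-community connection probabilities, local algorithms can fail where exhaustive search succeeds [19]. With four or more communities, the corresponding statement on trees fails for some parameters [20]. We have not treated three communities, or the case $\eta\equiv0$, where (2.1) stays at zero and needs a global initialization. Theorem 2 gives no rate in $n$, and its histogram estimates were chosen for generality rather than for performance on small networks.

## Appendix

### A.1 Proof of Theorem 1

Given the relevant coordinates, the others are independent of $(\sigma,A)$, so we discard them.

Consider the following marked tree. The root has a mark $(x,\sigma)$ distributed as $(x_1,\sigma_1)$. The children of a vertex marked $(x,\sigma)$ form a Poisson process whose intensity at $(y,\sigma')$, relative to that same law, is $w(x,y)+\kappa(x,y)\sigma\sigma'$.

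Let $m^k$ be the posterior mean of the root label given the tree and the features to depth $k$. Let $m^k_+$ be the posterior mean when the labels at depth $k$ are also given. Denote their laws given the root feature $x$ by $\mu_x^k$ and $\mu^k_{+,x}$. Both have mean $\eta(x)$. Define $\nu_x^k$, and likewise $\nu^k_{+,x}$, by
$$
\int\psi\,d\nu^k_x=\iint w(x,y)\,\psi(\theta(x,y)m)\,\mu_y^k(dm)\,Q(dy).\tag{A.1}
$$

For $\eta_0\in[-1,1]$ and a finite measure $\nu$ on $(-1,1)$, the *experiment* $(\eta_0,\nu)$ draws a label $\sigma$ with mean $\eta_0$ and reveals a Poisson process $\{t_j\}$ of intensity $(1+\sigma t)\nu(dt)$. Relative to a Poisson process of intensity $\nu$, the observation has density $(L^++L^-)/2$, where
$$
L^\pm=(1\pm\eta_0)\,e^{\mp\int t\,d\nu}\prod_j(1\pm t_j).\tag{A.2}
$$
The posterior mean is $(L^+-L^-)/(L^++L^-)$.

Summing over the label of a child shows that subtrees with root feature $y$ and posterior mean $m$ arrive with intensity $w(1+\sigma\theta m)\,\mu_y^k(dm)Q(dy)$. Thus $m^{k+1}$ is the posterior mean in the experiment $(\eta(x),\nu_x^k)$, and similarly for $m_+^{k+1}$. Since $\int t\,d\nu_x^k=h(x)$, both are computed by (2.1), with $m_+^k$ started from the true labels.

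**Lemma 1.** *Let $U$ be the set of nodes at distance less than $k$ from node 1, and let $\tilde m=\mathbb E[\sigma_1\mid A,F,\sigma_{U^c}]$. Then $(m_1^k,\tilde m)$ converges in law to $(m^k,m_+^k)$.*

*Proof.* Write $W_{ij}=w(x_i,x_j)+\kappa(x_i,x_j)\sigma_i\sigma_j$, and let $\bar W_i$ be its average over the mark of $j$. Fix a rooted tree of depth at most $k$ with $v$ vertices. Up to its symmetry factor, the density of the event that the $k$-neighborhood of node 1 is this tree, with given marks, is
$$
(1+o(1))\prod_{\text{edges}}W_{ij}\,\Big(1-\frac1n\sum_{i\in U}\bar W_i+O(n^{-2})\Big)^{n-v}.
$$
This converges to the corresponding density for the Poisson tree. By Scheffé's lemma, the marked neighborhoods converge in total variation.

In the conditional law of $\sigma_U$, the absent edges contribute a factor proportional to
$$\exp\Big\{-\sum_{i\in U}\sigma_i\,\frac1n\sum_{j\notin U}\kappa(x_i,x_j)\sigma_j+O(v^2/n)\Big\}.$$
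By Hoeffding's inequality and a union bound over $i$, the inner average is $h(x_i)+o_P(1)$. The other factors are those of (2.1). Hence $\tilde m$ differs by $o_P(1)$ from the output of (2.1) started from the true labels. ∎

We now introduce the transform. Throughout, $t=\tanh H$. For $\xi\in\mathbb R$, put
$$
\chi_t(\xi)=(1+t)^{\frac{1+i\xi}2}(1-t)^{\frac{1-i\xi}2}=\frac{e^{i\xi H}}{\cosh H},\qquad
\gamma_t=1+i\xi t-\chi_t,\qquad \Gamma_t=\operatorname{Re}\gamma_t=1-\frac{\cos\xi H}{\cosh H},
$$
with $\chi_{\pm1}=0$. For a finite measure $\mu$ on $[-1,1]$, let
$$\hat\mu(\xi)=\frac1{1+\xi^2}\int\gamma_t(\xi)\,\mu(dt).$$

The density $\frac12\operatorname{sech}(\pi\xi/2)$ has characteristic function $\operatorname{sech}H$. Applying $\frac12(1-\partial_H^2)$ shows that
$$\lambda(d\xi)=\tfrac14(1+\xi^2)\operatorname{sech}(\pi\xi/2)\,d\xi$$
is a probability measure with characteristic function $\operatorname{sech}^3H$. In $\mathcal H=L^2(\lambda)$, the functions $K_t=e^{i\xi H}\cosh^3H$, $|t|<1$, have dense span and satisfy
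$$
\langle K_t,K_u\rangle=(1-tu)^{-3}=\sum_{j\ge0}\binom{j+2}2(tu)^j.
$$
Therefore $K_t\mapsto\big(\binom{j+2}2^{1/2}t^j\big)_{j\ge0}$ extends to a unitary map from $\mathcal H$ onto $\ell^2$. This is the classical Meixner–Pollaczek expansion. A related embedding appears in [21].

Let $T_\theta$ multiply coordinate $j$ by $\theta^{j+2}$, so that $T_\theta K_t=\theta^2K_{\theta t}$. Let $P$ be the projection on coordinate $0$, that is, on the constants. The reflection $J:\xi\mapsto-\xi$ sends $K_t$ to $K_{-t}$, so even functions are those whose odd coordinates vanish.

On $L^2(Q;\mathcal H)$, define the self-adjoint operator
$$
(\mathcal E\psi)_x=\int w(x,y)\,T_{\theta(x,y)}\psi_y\,Q(dy).
$$
On coordinate $j$ it acts as $\Lambda_{j+2}$, where $\Lambda_j$ is the integral operator on $L^2(Q)$ with kernel $w\theta^j$.

**Lemma 2.** *We have $\hat\nu^k=\mathcal E\hat\mu^k$ and $\hat\nu^k_+=\mathcal E\hat\mu_+^k$. The posterior mean $m$ in an experiment $(\eta_0,\nu)$ satisfies*
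$$
\mathbb E\chi_m=\chi_{\eta_0}\exp\Big(-\int\gamma_t\,d\nu\Big).\tag{A.3}
$$
*In particular, $|\mathbb E\chi_m|\le e^{-\Psi}$, where $\Psi=\int\Gamma_t\,d\nu$.*

*Proof.* Both $\gamma_t$ and $\partial_t\gamma_t$ vanish at $t=0$, and $\partial_t^2\gamma_t=(1+\xi^2)K_t$. So
$$\frac{\gamma_t}{1+\xi^2}=\int_0^t(t-u)K_u\,du.$$
The integral converges in $\mathcal H$ also at $t=\pm1$, since $\|K_u\|=(1-u^2)^{-3/2}$. Applying $T_\theta$ replaces $t$ by $\theta t$, and (A.1) gives the first claim.

By (A.2), $\mathbb E\chi_m$ is the expectation of $(L^+)^{(1+i\xi)/2}(L^-)^{(1-i\xi)/2}$ under the Poisson process of intensity $\nu$. This equals
$$\chi_{\eta_0}\,e^{-i\xi\int t\,d\nu}\exp\int(\chi_t-1)\,d\nu,$$
which is (A.3). ∎

We measure the information in a message in two ways: by $t^2$, and by
$$
\Phi(t)=\mathbb E\,\Gamma_t(\zeta)=1-\frac{e^{-2H^2/7}}{\cosh H},\qquad \zeta\sim N(0,4/7).
$$

**Lemma 3.** *For $|t|\le1$ and $0\le\theta\le1$:*

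- (a) $\frac{11}{14}t^2\le\Phi(t)\le\frac{25}{24}t^2$;
- (b) $\mathbb E[\zeta^2\Gamma_t(\zeta)]\le\Phi(t)$;
- (c) $\mathbb E[\Gamma_t(\zeta)^2]\le\frac65t^2\Phi(t)$;
- (d) $\Phi(\theta t)\ge\theta^4\big(\Phi(t)-\frac58t^2\big)+\frac58\theta^2t^2$.

*Proof.* By symmetry and continuity, take $0<t<1$. Put $c=\operatorname{sech}H$ and $\beta=e^{-2H^2/7}$, so that $\Phi=1-c\beta$. The ratio $H^{-2}\log\cosh H$ is decreasing, and at $\cosh H=5$ it exceeds $\log5/(\log10)^2>2/7$. Hence
$$
c\le\beta\quad\text{whenever }\cosh H\le5.\tag{A.4}
$$

(a) Since $\beta\le c^{4/7}$, we have $\Phi\ge1-(1-t^2)^{11/14}\ge\frac{11}{14}t^2$. If $\cosh H\le5$, then $\Phi\le t^2$ by (A.4). Otherwise $t^2\ge24/25$ and $\Phi\le1$.

(b) We have $\mathbb E[\zeta^2\Gamma_t]=\frac47\Phi+\frac{16}{49}H^2c\beta$. The last term is at most $\frac37\Phi$, because
$$\frac{\Phi}{c\beta}=e^{2H^2/7}\cosh H-1\ge\frac{11}{14}H^2\ge\frac{16}{21}H^2.$$

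(c) We have $\mathbb E\Gamma_t^2=\Phi^2+\frac12c^2(1-\beta^2)^2$. Comparing Taylor coefficients gives $H^2\cosh H\le(1+\frac27H^2)\sinh^2H$. Together with
$$1-e^{-u}\le \frac{u}{1+u/2}\qquad(u\ge0),\tag{A.5}$$
this yields $c(1-\beta^2)\le\frac47t^2$. It remains to check $u^2+\frac8{49}\le\frac65u$ for $u=\Phi/t^2$. This holds at $u=11/14$ and at $u=25/24$, and hence between them.

(d) It suffices to show that $(\Phi(t)-\frac58t^2)/t^4$ is nonincreasing, that is, $t\Phi'\le4\Phi-\frac54t^2$. Since $t\Phi'=\beta(\cosh H-c+\frac47H\sinh H)$, this is equivalent to
$$
V(H)+\beta\Big\{5\Big(\frac c\beta\Big)^2-12\,\frac c\beta+7\Big\}\ge0,\qquad V(H)=\frac{11}\beta-7\beta-4\cosh H-\frac{16}7H\sinh H.
$$
The expression in braces is nonnegative if $c\le\beta$, and is always at least $-1/5$. By (A.4), we need $V\ge0$ everywhere and $V\ge1/5$ when $\cosh H\ge5$.

Expand $V=\sum_{j\ge1}\alpha_jH^{2j}$, where
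$$
\alpha_j=\big(11-7(-1)^j\big)\frac{(2/7)^j}{j!}-\frac{4+32j/7}{(2j)!}.
$$
Here $\alpha_1=6/7$, $\alpha_2=-113/294$, $\alpha_3>0.045$ and $\alpha_4>0.0005$. Every $\alpha_j$ with $j\ge4$ is positive, because $(2/7)^j(2j)!/j!>1+8j/7$ by induction from $j=4$. Since $\alpha_2^2<0.15<4\alpha_1\alpha_3$, the first three terms have a nonnegative sum. Thus $V\ge0.0005H^8$. If $\cosh H\ge5$, then $H^2>5$ and $V>1/5$. ∎

The next lemma holds for every prior and requires no symmetry of $\nu$. For a measure $\nu$ with $s=\int t^2d\nu>0$, put
$$
G=\int\Phi\,d\nu,\qquad \ell=\min\{\Psi(0),\tfrac35s\},\qquad R=\frac{2\ell}{1-e^{-2\ell}}.\tag{A.6}
$$
Since $\Gamma_t(\xi)\ge\Gamma_t(0)\ge t^2/2$, we have $\Psi\ge\ell\ge s/2$ pointwise.

**Lemma 4.** *As operators on $\mathcal H$, we have $\Psi\ge sP$. The posterior mean $m$ in any experiment $(\eta_0,\nu)$ satisfies*
$$
\mathbb Em^2\ge\frac s{1+s},\qquad \mathbb E\Phi(m)\ge\frac GR.
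$$

*Proof.* For the first claim it suffices to show $\Gamma_t\ge t^2P$ for $0<t<1$. By Cauchy–Schwarz, this follows from $t^2\int\Gamma_t^{-1}d\lambda\le1$. The Poisson kernel expansion gives
$$t/\Gamma_t=1+2\sum_{j\ge1}e^{-jH}\cos(j\xi H).$$
With $t_j=\tanh(jH)$, therefore,
$$
t^2\int\Gamma_t^{-1}d\lambda=t+2t\sum_{j\ge1}(1-t_j)(1-t_j^2).
$$
The addition formula gives $t_{j+1}-t_{j-1}=2t(1-t_j^2)/(1-t^2t_j^2)\ge2t(1-t_j^2)$. The series $\sum_{j\geq1}(1-t_j)(t_{j+1}-t_{j-1})$ telescopes to $1-t$. This proves the first claim.

Next, $1-m^2=\frac12\int\chi_m(\xi)\operatorname{sech}(\pi\xi/2)\,d\xi$, so Lemma 2 gives
$$
1-\mathbb Em^2\le\frac12\int e^{-\Psi(\xi)}\operatorname{sech}(\pi\xi/2)\,d\xi.
$$
By (A.3), the right side is the minimum mean squared error in the experiment with prior mean $0$ and with $\nu$ replaced by its symmetrization. In that experiment, the sum of the observed points has conditional mean $\sigma s$ and conditional variance $s$. Dividing it by $1+s$ gives an estimator with mean squared error $1/(1+s)$. This proves the second claim. Linear estimators are used similarly in [22].

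For the last claim, the bound $1-\cos\xi H\le\xi^2(\cosh H-1)$ gives $\Psi(\xi)\le(1+\xi^2)\Psi(0)$. By Lemma 3(b), $\mathbb E\Psi(\zeta)^2\le2\Psi(0)G$. By Lemma 3(c) and the Minkowski and Cauchy–Schwarz inequalities, also $\mathbb E\Psi(\zeta)^2\le\frac65sG$. Hence $\mathbb E\Psi(\zeta)^2\le2\ell G$.

The function $\omega(u)=(1-e^{-u})/u$ is convex and decreasing, and $\mathbb E\Psi(\zeta)=G$. Lemma 2 and Jensen's inequality now give
$$
\mathbb E\Phi(m)\ge\mathbb E\big[1-e^{-\Psi(\zeta)}\big]=\mathbb E\big[\Psi(\zeta)\,\omega(\Psi(\zeta))\big]\ge G\,\omega(2\ell)=G/R.\qquad∎
$$

We next turn these bounds at single nodes into bounds on the edge operator.

**Lemma 5.** *Let $q,g,s,\ell$ be positive functions of $x$, bounded and bounded away from zero, with $\frac{11}{14}q\le g\le\frac{25}{24}q$ and $\ell\le\frac35s$. Define $R$ from $\ell$ as in (A.6). Suppose that for a constant $L$,*
$$
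\Lambda_2q\le L(1+s)q,\qquad \Lambda_4\big(g-\tfrac58q\big)+\tfrac58\Lambda_2q\le LRg.\tag{A.7}
$$
*Then there is a function $\tau$ with values in $[0,1]$ such that $\mathcal D=R\{1+\tau(sP-\ell)\}$ is a positive invertible operator on $\mathcal H$ for each $x$, and*
$$
|\langle\psi,\mathcal E\psi'\rangle|\le L\,\langle\psi,\mathcal D\psi\rangle^{1/2}\langle\psi',\mathcal D\psi'\rangle^{1/2}\tag{A.8}
$$
*for all $\psi,\psi'\in L^2(Q;\mathcal H)$ that are even in $\xi$.*

*Proof.* Dividing $w$ by $L$, assume $L=1$. The operator $\mathcal D$ equals $r_2=R(1+\tau(s-\ell))$ on coordinate $0$ and $r_4=R(1-\tau\ell)$ on the others. We will find $\tau$ and positive functions $\tilde q,\tilde g$, bounded and bounded away from zero, such that
$$
\Lambda_2\tilde q\le r_2\tilde q,\qquad \Lambda_4\tilde g\le r_4\tilde g.\tag{A.9}
$$
This forces $r_2,r_4$ to be bounded away from zero. The Schur test then gives (A.8) coordinate by coordinate, since the kernel on each even coordinate $j\ge2$ is at most $w\theta^4$.

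Set $q_0=q$ and $q_{j+1}=\min\{q,\Lambda_2q_j/R\}$. Each $q_j$ is bounded away from zero, and the sequence decreases to a limit $q_\infty$.

If $\int q_\infty\,dQ=0$, then $\Lambda_2q_j\to0$ uniformly. For large $j$ we then have $\Lambda_2q_j/R=q_{j+1}\le q_j$. So (A.9) holds with $\tau=0$ and $\tilde q=\tilde g=q_j$.

Otherwise take $\tilde q=q_\infty$. It satisfies $\tilde q=\min\{q,\Lambda_2\tilde q/R\}$ and is bounded away from zero by Condition 1. Put $r_2=\Lambda_2\tilde q/\tilde q\ge R$. Wherever $r_2>R$ we have $\tilde q=q$, and hence
$$r_2\le1+s\le(1+\ell)(1+s-\ell)\le R(1+s-\ell),$$
using (A.5) in the last step. This defines $\tau\in[0,1]$, with $\tilde q=q$ wherever $\tau>0$.

Let $\tilde g=g-\frac58\tilde q$, which is at least $\frac9{56}q$. By (A.7) and $\Lambda_4(q-\tilde q)\le\Lambda_2(q-\tilde q)$,
$$
\Lambda_4\tilde g\le Rg-\tfrac58\Lambda_2\tilde q=R\tilde g-\tfrac58R\tau(s-\ell)q.
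$$
Where $\tau>0$ we have $\tilde g\le\frac5{12}q$. Since $s-\ell\ge\frac23\ell$, it follows there that $\frac58(s-\ell)q\ge\ell\tilde g$. This proves (A.9). ∎

**Lemma 6.** *For every $\rho>\rho_*$ there is a constant $C$ such that $\mathbb E(m_+^k-m^k)^2\le C\rho^k$ for all $k$.*

*Proof.* Let $s^k,G^k,\Psi^k$ be computed from $\nu^k$, and $\Psi_+^k$ from $\nu_+^k$. Put
$$
\Delta^k=\hat\mu_+^k-\hat\mu^k,\qquad B_k=\int_0^1\exp\{-(1-u)\Psi^k-u\Psi_+^k\}\,du\in[e^{-2M},1].
$$
The laws $\mu^{k+1}_x$ and $\mu^{k+1}_{+,x}$ have the same mean. Subtracting the two instances of (A.3) therefore gives, pointwise in $(x,\xi)$,
$$
|\Delta^{k+1}|\le B_k\,|\mathcal E\Delta^k|.\tag{A.10}
$$
We claim that for all large $k$,
$$
\|B_k^{1/2}\mathcal EB_{k-1}^{1/2}\|\le\rho.\tag{A.11}
$$

*Even functions.* The sequence $m^k$ is a bounded martingale, so $s^k\ge s^0\geq s_*$ and $G^k\ge\frac{11}{14}s_*$. By martingale convergence, (A.1) and uniform continuity of $\Phi$, the differences $s^{k+1}-s^k$ and $G^{k+1}-G^k$ tend to zero uniformly in $x$. With $L=\rho/\rho_*>1$, choose $k_0$ such that
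$$s^{k_0+1}\le Ls^{k_0},\qquad G^{k_0+1}\le LG^{k_0}.$$
Compute $s,\ell,R$ from $\nu^{k_0}$, and let $q=\int m^2\,d\mu^{k_0+1}$ and $g=\int\Phi\,d\mu^{k_0+1}$. Lemmas 3(d) and 4 give
$$
\Lambda_2q=s^{k_0+1}\le L(1+s)q,\qquad
\Lambda_4\big(g-\tfrac58q\big)+\tfrac58\Lambda_2q\le G^{k_0+1}\le LRg.
$$
Together with Lemma 3(a), this verifies the hypotheses of Lemma 5.

Let $k\ge k_0$, and let $\Psi$ be a convex combination of $\Psi^k$ and $\Psi^k_+$. The functions $t^2$ and $\Gamma_t(0)$ are convex, and $m^{k_0}$ is a conditional expectation of both $m^k$ and $m_+^k$. Jensen's inequality and Lemma 4 thus give $\Psi\ge\ell$ and $\Psi\ge sP$. Hence
$$
e^\Psi\ge e^\ell\{1+\tau(\Psi-\ell)\}\ge\frac{e^\ell}R\,\mathcal D=\frac{\sinh\ell}\ell\,\mathcal D\ge\frac{\mathcal D}{\rho_*}.
$$
Inverting and averaging gives $B_k\le\rho_*\mathcal D^{-1}$, or equivalently $B_k^{1/2}\mathcal DB_k^{1/2}\le\rho_*$. By (A.8), the bound (A.11) holds on even functions for $k>k_0$.

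*All functions.* Let $\mathcal C$ consist of those $\psi\in L^2(Q;\mathcal H)$ whose values lie in the closed convex cone generated by the $K_t$. Its span is dense, and inner products between its elements are nonnegative. It is preserved by $\mathcal E$ and $J$. It is also preserved by each $B_k$, because $e^{-\Psi}$ is the Fourier transform of a finite positive measure, and $e^{i\xi H'}K_t$ is a positive multiple of another $K_{t'}$.

Write $B=B_{k-1}$ and $S=B^{1/2}\mathcal EB_k\mathcal EB^{1/2}\ge0$. All these operators commute with $J$. For $\psi\in\mathcal C$, the quantity
$$
\langle B^{1/2}\psi,S^jB^{1/2}\psi\rangle=\langle\psi,(B\mathcal EB_k\mathcal E)^jB\psi\rangle
$$
can only increase when $\psi$ is replaced by the even function $\psi+J\psi$. It is therefore $O(\rho^{2j})$ as $j\to\infty$. So $B^{1/2}\psi$ lies in the spectral subspace of $S$ for $[0,\rho^2]$. These vectors have dense span, which proves (A.11).

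By (A.10) and (A.11),
$$\|B_k^{-1/2}\Delta^{k+1}\|\le\rho\,\|B_{k-1}^{-1/2}\Delta^k\|$$
for large $k$. Hence $\|\Delta^k\|=O(\rho^k)$. Finally, $\langle\hat\mu,1\rangle=\frac12\int t^2d\mu$, so
$$
\mathbb E(m_+^k-m^k)^2=\mathbb E(m_+^k)^2-\mathbb E(m^k)^2=2\langle\Delta^k,1\rangle=O(\rho^k).\qquad∎
$$

*Proof of Theorem 1.* By Lemmas 1 and 6, $\limsup_n\mathbb E(\tilde m-m_1^k)^2\le C\rho^k$. Since $m_1^*=\mathbb E[\tilde m\mid A,F]$,
$$
\mathbb E(\tilde m-m_1^k)^2=\mathbb E(\tilde m-m_1^*)^2+\mathbb E(m_1^*-m_1^k)^2.
$$
This proves the first claim.

With probability tending to one, $2\notin U$. On that event,
$$\operatorname{Cov}(\sigma_1,\sigma_2\mid A,F)=\mathbb E[(\tilde m-m_1^*)\sigma_2\mid A,F].$$
Letting $n$ and then $k$ tend to infinity shows that this covariance tends to zero in $L^1$. Therefore $n^{-1}\sum_ie_i(\sigma_i-m_i^*)\to0$ in $L^2$, uniformly over estimators $e$, and
$$
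\mathbb E\,d(e,\sigma)=\frac12\Big(1-\mathbb E\Big|\frac1n\sum_ie_im_i^*\Big|\Big)+o(1).\tag{A.12}
$$
The main term is minimized by $e_i=\operatorname{sign}m_i^*$, with value $\frac12(1-\mathbb E|m_1^*|)$. This tends to $d^*$ by the first claim, Lemma 1 and the convergence of $m^k$. ∎

### A.2 Proof of Theorem 2

Let $Q_n$ be the law of $f_1$, and regard functions of $x$ as functions of $f$. Put
$$u_*(x)=\int\kappa(x,y)|\eta(y)|\,Q(dy).$$
By Conditions 1 and 2, $u_*$ is bounded away from zero. From now on, $u_0,u_1$ refer to the function $\varphi$ selected in Step 2, unless stated otherwise.

**Lemma 7.** *There is a sign $\epsilon$, determined by the model and the training data, such that the following tend to zero in probability:*

- $\sup|\epsilon u_1-u_*|$;
- *the averages over the nodes of $|\hat\eta-\epsilon\eta|$, $|\hat h-\epsilon h|$, $|\hat u_0-u_0|$ and $|\hat u_1-u_*|$;*
- *the sum of $|\hat\theta-\theta|$ over the training edges, divided by $n$.*

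*Proof.* *Counts.* Let $N$ count the copies of $\mathsf T$ in the training graph whose vertices have features in prescribed sets. For each fixed $j$,
$$\mathbb E(N-\mathbb EN)^{2j}=O(n^j),$$
uniformly in those sets. Indeed, a term in the expansion vanishes unless each of the $2j$ copies meets another, so their union has at most $j$ components. A component with $v$ vertices has at least $v-1$ edges, and contributes a factor $O(n^v n^{-(v-1)})=O(n)$.

Take $j$ large and use $p\le n^M$. With probability tending to one, all such counts, and all node counts, are within $n^{2/3}$ of their means. This holds simultaneously for all prescribed sets that are cells or intersections of two cells.

*Step 1.* Cells of mass below $n^{-1/20}$ have total mass $o(1)$ in each partition. On products of the other cells, $\hat D_{\mathsf T}$ is uniformly within $o_P(1)$ of the cell average $\bar D_{\mathsf T}$ of $D_{\mathsf T}$. Uniformly over partitions, the criterion of Step 1 is therefore
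$$
\sum_{\mathsf T}\big(\|D_{\mathsf T}\|_2^2-\|D_{\mathsf T}-\bar D_{\mathsf T}\|_2^2\big)+o_P(1),
$$
with norms in $L^2(Q_n^{\otimes v})$. For the relevant coordinates, the subtracted terms tend to zero by martingale convergence. So they also tend to zero in probability for the selected partition, and $\|\hat D_{\mathsf T}-D_{\mathsf T}\|_2=o_P(1)$. Consequently the estimated moments are consistent in $L^1$, uniformly over the candidates $\varphi$.

*Step 2.* For a general $\varphi$, let $\mathcal V(\varphi)=\int u_1^2(1-\eta^2)\,dQ$. Over $|\varphi|\le1$, its maximum is $\int u_*^2(1-\eta^2)\,dQ$. Replacing each $D_{\mathsf T}$ by $\bar D_{\mathsf T}$ changes $\mathcal V$ uniformly by $o_P(1)$, and makes it depend only on the cell averages of $\varphi$. So some $\varphi$ that is constant on cells comes within $o_P(1)$ of the maximum. Since $\mathcal V$ is convex, this $\varphi$ can be taken $\pm1$-valued. Hence the selected $\varphi$ is also within $o_P(1)$ of the maximum.

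Let $\delta_\pm=\int|\eta|\,\mathbf 1(\pm\varphi\eta<0)\,dQ_n$. Condition 1 gives
$$
u_*-M\delta_\pm\le\pm u_1\le u_*-\delta_\pm/M.
$$
The upper bounds and near-maximality force $\min(\delta_+,\delta_-)=o_P(1)$. Let $\epsilon$ be the minimizing sign. Then $\sup|\epsilon u_1-u_*|=o_P(1)$.

The formulas (2.2) are uniformly continuous in the moments on bounded sets where $c_2$ is bounded away from zero. By Condition 3, the set where $1-\eta^2$ is small has small measure. All the estimates are clipped, so the errors in the lemma tend to zero in $L^1(Q_n)$ or $L^1(Q_n^{\otimes2})$, in probability.

*Sample averages.* Replace each target function by its cell average on the partition of the relevant coordinates. The error this creates on the nodes or edges tends to zero in mean. For $u_0$ this holds uniformly in $\varphi$, because the error is dominated by that of the kernel $w$, integrated over its second argument. What remains is a bounded function that is constant on intersections of two cells, or on products of such sets. The count bounds transfer its $L^1$ convergence to the nodes and edges. ∎

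*Proof of Theorem 2.* Fix $k$. The sizes of $k$-neighborhoods have bounded second moments. By Cauchy–Schwarz, any set of $o_P(n)$ nodes or edges therefore meets only $o_P(n)$ of them. By Lemma 7, outside $o_P(n)$ neighborhoods all parameter errors are below any fixed tolerance and no edge is held out.

On a fixed neighborhood, (2.1) is uniformly continuous in the clipped parameters. It also changes sign when $\eta$ and $h$ do. Thus
$$
\frac1n\sum_i(\epsilon\hat m_i^k-m_i^k)^2=o_P(1).\tag{A.13}
$$

Now condition on the labels, the features and the training graph. On pairs that are not training edges, the $A'_{ij}$ are independent Bernoulli variables with means $\varepsilon_nW_{ij}n^{-1}(1+O(1/n))$. The conditional variance of (2.3) is $O(1/(n\varepsilon_n))$. So (2.3) is within $o_P(1)$ of its conditional mean, simultaneously for all $k\le\log n$.

By Hoeffding's inequality, uniformly in $i$ and in the polynomially many possible functions $\varphi$,
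$$
\frac1n\sum_jW_{ij}\varphi(f_j)=u_0(x_i)+\sigma_iu_1(x_i)+o_P(1).
$$
With Lemma 7, it follows that uniformly in $k\le\log n$, the criterion (2.3) equals
$$
\frac1n\sum_iu_*(x_i)-\mathcal L(\epsilon\hat m^k)+o_P(1),\qquad\text{where }\ \mathcal L(m)=\frac1n\sum_iu_*(x_i)(m_i-\sigma_i)^2.
$$
By (A.13), the selected vector satisfies $\mathcal L(\epsilon\hat m)\le\mathcal L(m^k)+o_P(1)$ for every fixed $k$. These losses are bounded, so the same holds in expectation.

For any vector $m$ computed from $(A,F)$ and independent randomness,
$$
\mathbb E\mathcal L(m)-\mathbb E\mathcal L(m^*)=\mathbb E\,\frac1n\sum_iu_*(x_i)(m_i-m_i^*)^2.
$$
Apply this to $\epsilon\hat m$ and to $m^k$, use Theorem 1, and let $k\to\infty$. Since $u_*$ is bounded away from zero,
$$\mathbb E\,\frac1n\sum_i(\epsilon\hat m_i-m_i^*)^2\to0.$$
Finally, $\epsilon\hat e_im_i^*\ge|m_i^*|-2|\epsilon\hat m_i-m_i^*|$. Substituting this in (A.12) gives $\mathbb E\,d(\hat e,\sigma)\to d^*$. ∎
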